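# Spectral GNNs Match 1-WL Without Approximation or Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral graph neural networks (GNNs) filter node features through the eigenspaces of a graph shift operator. Vasileiou et al. (2026) showed that if message passing can apply this operator, then these networks are bounded by the 1-dimensional Weisfeiler–Leman test (1-WL), and that the adjacency matrix attains the bound. We give a one-page proof that uses no approximation theorem and no earlier expressivity result. The upper bound comes from one invariant subspace. For the lower bound, we take a network whose output has as many distinct values as possible and show that this output already determines every 1-WL color. Two ReLU channels per layer suffice. We also show that not every admissible operator attains the bound, and we determine the separation power of each one.

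## 1 Introduction

A basic measure of a graph learning architecture is the set of graph pairs it can tell apart. For *message-passing neural networks* (MPNNs), these are the pairs separated by 1-WL (Morris et al., 2019; Xu et al., 2019). A *spectral GNN* might appear stronger, since one filter can couple nodes at any distance. The main theorem of Vasileiou et al. (2026, Theorem 3) says that it is not, provided its graph shift operator (GSO) is an *aggregation GSO*.

Their proof translates between the two architectures. In one direction, it approximates filters by polynomials and tracks the error through the layers. In the other, it approximates an MPNN by multilayer perceptrons, compiles these into spectral layers, and tracks the error again. It uses seven lemmas, together with the Stone–Weierstrass theorem, the universal approximation theorem, and the equivalence of MPNNs and 1-WL. None of these is needed here.

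**Present work.** We argue directly on the disjoint union of the two graphs being compared. Specifically, we

1. prove both directions of the theorem from the definitions, allowing arbitrary filters in the upper bound and using only two channels in the lower bound (Section 3.1, with the complete proof in Appendix A);
2. point out that the printed statement is false if read as asserting equality for each individual GSO, and give the correct statement for each GSO (Section 3.2);
3. extend the lower bound from ReLU to all continuous non-polynomial activations (Section 3.3).

**Related work.** The closest precursor of our upper bound is due to Wang and Zhang (2022). They bound linear GNNs with polynomial Laplacian filters by 1-WL, and note that on a fixed graph any filter can be replaced by an interpolating polynomial. We combine that observation with the classical fact that an equitable partition gives an invariant subspace (Godsil and Royle, 2001, Chapter 9; see Scholkemper and Schaub, 2022, for its use with graph signals).

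The lower bounds we know of make a network simulate the test. Xu et al. (2019) use injective multiset encodings and universal approximation. Morris et al. (2019) and Geerts et al. (2021) construct weights that keep the feature vectors of distinct colors linearly independent in every round. Barceló et al. (2020) compile formulas of graded modal logic into networks. Bravo et al. (2024), simplifying Amir et al. (2023), give a short proof with one channel, also on the disjoint union. It uses the rational independence of square roots of primes and the zero sets of analytic functions, and it does not cover ReLU.

Our lower bound replaces the simulation by an extremal choice. It needs no encoding of multisets by feature vectors, no independence invariant, and no logic. Its one lemma is the classical fact that a finite multiset is determined by its stop-loss transform. Refining a partition by one test at a time is also a familiar idea (Paige and Tarjan, 1987). Some of the simulations give more than the theorem asks, such as one layer per round or one network for all graph sizes. We do not claim those properties.

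## 2 Background

**Basics.** Let $p,q$ be maps on a finite set $V$. For $B\subseteq V$, write $p[B]$ for the multiset $\{\!\{p(w)\mid w\in B\}\!\}$. We say that $p$ *determines* $q$ if $p(u)=p(v)$ implies $q(u)=q(v)$. In that case $q$ is a function of $p$, so

$$p[B]=p[B']\quad\Longrightarrow\quad q[B]=q[B']. \tag{1}$$

A *signal* is a map $f\colon V\to\mathbb R$, also viewed as a column vector. A matrix with rows indexed by $V$ is viewed as the map sending $u$ to its row. We write $\mathbf 1$ for the all-ones signal and $z_+=\max(z,0)$ for ReLU, applied entrywise.

**Graphs.** Graphs are finite, simple, and undirected. Each node $u$ has a feature vector $x_u\in\mathbb R^d$, and these vectors are the rows of a matrix $X$. We write $N(u)$ for the neighborhood of $u$, and $A$ and $D$ for the adjacency and degree matrices. The Laplacians are $L=D-A$ and, if no node is isolated, $L_{\rm sym}=D^{-1/2}LD^{-1/2}$.

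The *1-WL colors* are

$$\ell_0(u)=x_u,\qquad \ell_{t+1}(u)=\bigl(\ell_t(u),\ \ell_t[N(u)]\bigr).$$

The test *separates* $G$ and $G'$ if $\ell_t[V(G)]\ne\ell_t[V(G')]$ for some $t$.

### 2.1 Message-passing neural networks

A sum-aggregation MPNN is a finite composition of layers

$$Z(u)\ \longmapsto\ \phi\Bigl(Z(u),\sum_{w\in N(u)}\kappa(Z(w))\Bigr),$$

where the maps $\phi$ and $\kappa$ may vary with the layer.

A *GSO* assigns to each graph $G$ a real symmetric matrix $S_G$ indexed by its nodes. It is an *aggregation GSO* if some sum-aggregation MPNN maps $f$ to $S_Gf$ for every graph $G$ and signal $f$.

As in the original proof, the MPNN is the same for all graphs. Otherwise, the number of triangles times the identity matrix would qualify, and the upper bound would fail on a hexagon and two disjoint triangles.

### 2.2 Spectral GNNs based on linear filters

Let $P_\lambda$ be the orthogonal projection onto the $\lambda$-eigenspace of $S$. A *spectral layer* with frequency response $H\colon\mathbb R\to\mathbb R^{m'\times m}$, bias $b\in\mathbb R^{m'}$, and entrywise activation $\rho$ is the map

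$$Z\longmapsto\rho\bigl(H(S)Z+\mathbf 1b^\top\bigr),\qquad H(S)Z:=\sum_\lambda P_\lambda Z\,H(\lambda)^\top, \tag{2}$$

where the sum runs over the distinct eigenvalues. The columns of the output are its *channels*. A response $H(\lambda)=C_0+\lambda C_1$ of degree at most one gives $H(S)Z=ZC_0^\top+SZC_1^\top$.

A *spectral GNN* $\Phi$ applies finitely many such layers to $X$ and sums the rows of the result. The class $\mathcal F_{\rm C}(S)$ consists of the spectral GNNs with continuous responses and Lipschitz activation. A class is *as expressive as 1-WL* if its members, taken together, separate exactly the pairs that 1-WL separates.

## 3 Statements

### 3.1 S1: Spectral GNNs With Aggregation GSOs Match 1-WL

**Theorem 1 (Separation power of spectral GNNs).** *Let $G$ and $G'$ be graphs with node features in $\mathbb R^d$.*

1. *If 1-WL does not separate $G$ and $G'$, then $\Phi(G)=\Phi(G')$ for every aggregation GSO $S$ and every $\Phi\in\mathcal F_{\rm C}(S)$. This remains true for arbitrary responses and activations.*
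2. *If 1-WL separates $G$ and $G'$, then $\Phi(G)\neq\Phi(G')$ for some $\Phi\in\mathcal F_{\rm C}(A)$ with ReLU activation, responses of degree at most one, and at most two channels per layer.*

*Hence $\mathcal F_{\rm C}(A)$ is as expressive as 1-WL, and so is the union of the classes $\mathcal F_{\rm C}(S)$ over all aggregation GSOs.*

The proof is in Appendix A.

### 3.2 S2: Attaining the Bound Depends on the GSO

Vasileiou et al. word their theorem as an equality for an aggregation GSO $S$. Their proof gives the upper bound for every such $S$ and chooses $S=A$ for the lower bound, exactly as in Theorem 1. Equality for every individual $S$ is false. The reason is an observation on regular graphs that appears in Geisler et al. (2024, Appendix G).

**Example 2.** The Laplacian $L$ is an aggregation GSO: take $\kappa(z)=(1,z)$ and $\phi(z,(r,s))=rz-s$. Give every node of $C_4$ and $K_4$ the feature $1$. Then 1-WL separates these graphs by their degrees. However, $L\mathbf 1=0$, so a layer (2) maps $\mathbf 1z^\top$ to $\mathbf 1\rho(H(0)z+b)^\top$ on both graphs. By induction, all eight nodes carry the same vector after every layer. Thus no member of $\mathcal F_{\rm C}(L)$ separates the two graphs.

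To describe what a given GSO does achieve, define *$S$-refinement* by

$$\ell^S_0(u)=x_u,\qquad \ell^S_{t+1}(u)=\Bigl(\ell^S_t(u),\ \ a\mapsto\sum_{w:\ \ell^S_t(w)=a}S_{uw}\Bigr).$$

This is the usual weighted form of color refinement. It separates two graphs if their color multisets differ in some round. For $S=A$ it is 1-WL.

**Proposition 3.** *For every GSO $S$, the class $\mathcal F_{\rm C}(S)$ separates exactly the pairs that $S$-refinement separates. In particular, $\mathcal F_{\rm C}(L)$ and $\mathcal F_{\rm C}(L_{\rm sym})$ are as expressive as 1-WL when the degree is one of the input features.*

### 3.3 S3: Attaining the Bound Does Not Depend on ReLU

Like the original lower bound, Theorem 1(2) uses ReLU. Our argument also applies when another activation is prescribed. This agrees with the activation independence that Pacini et al. (2025) proved for equivariant networks.

**Proposition 4.** *Apart from the bound on the number of channels, Theorem 1(2) holds for spectral GNNs with any fixed continuous non-polynomial activation. This includes every non-affine Lipschitz activation.*

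Both propositions are proved in Appendix B. Neither is used for Theorem 1.

## 4 Outlook

The upper bound uses only that every layer preserves the space of signals constant on the stable 1-WL classes. This gives a quick check for new spectral architectures with sum pooling: to exceed 1-WL, they must be able to leave that space. Enlarging the family of frequency responses in (2) cannot achieve this.

## A Expressivity of spectral GNNs

We work on the disjoint union of $G$ and $G'$, with node set $V$ and operator $S=S_G\oplus S_{G'}$. No edge joins the two graphs, and the eigenprojections of $S$ are the direct sums of those of its blocks. Hence running 1-WL, an MPNN, or a spectral layer on the union is the same as running it on each graph.

### A.1 The upper bound via an invariant subspace

*Proof of Theorem 1(1).* Each $\ell_{t+1}$ determines $\ell_t$, and $V$ is finite. So for some $t$, the coloring $\ell:=\ell_t$ also determines $\ell_{t+1}$. Let $W$ be the vector space of signals determined by $\ell$. It contains $\mathbf 1$ and the columns of $X$.

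If $\ell$ determines a feature matrix $Z$ and $\ell(u)=\ell(v)$, then $Z(u)=Z(v)$, and $Z[N(u)]=Z[N(v)]$ by (1). So $\ell$ also determines the output of any MPNN layer applied to $Z$. Since an MPNN computes $f\mapsto Sf$, we get $SW\subseteq W$. Therefore $W$ is also invariant under every eigenprojection

$$P_\lambda=\prod_{\mu\ne\lambda}\frac{S-\mu I}{\lambda-\mu},$$

where $\mu$ runs over the other distinct eigenvalues.

A layer (2) applies these projections to its input columns, takes linear combinations, adds constants, and applies $\rho$ entrywise. Each operation preserves $W$. Thus $\ell$ determines the final feature matrix $Y$ of $\Phi$. By hypothesis $\ell[V(G)]=\ell[V(G')]$, so (1) gives $Y[V(G)]=Y[V(G')]$. Summing yields $\Phi(G)=\Phi(G')$. ∎

### A.2 The lower bound via an extremal signal

**Lemma 5.** *A finite multiset $M$ of real numbers can be recovered from the function $c\mapsto\sum_{a\in M}(a-c)_+$.*

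*Proof.* The function is piecewise linear, and at each point $a$ its slope jumps by the multiplicity of $a$ in $M$. ∎

*Proof of Theorem 1(2).* Consider only networks of the kind in the statement. Call a signal a *candidate* if it determines $X$ and is the single output channel of such a network, before pooling. Candidates exist: take $Xy+b\mathbf 1$, where $y\in\mathbb R^d$ is orthogonal to none of the finitely many nonzero differences $x_u-x_v$, and $b$ makes all entries positive.

Choose a candidate $f$ with the largest number of distinct values. For $c\in\mathbb R$, put $g_c=(f-c\mathbf 1)_+$. Since $f\ge0$ and $Ag_c\ge 0$, for any $\varepsilon>0$ two more layers compute

$$f\ \longmapsto\ [\,f,\ g_c\,]\ \longmapsto\ f+\varepsilon Ag_c .$$

The first has response $(1,1)^\top$ and bias $(0,-c)^\top$. The second has response $(1,\varepsilon\lambda)$ and bias $0$.

For small $\varepsilon$, the signal $f+\varepsilon Ag_c$ distinguishes every pair of nodes that $f$ distinguishes. It is therefore a candidate, and by maximality it distinguishes no further pair. Hence $f(u)=f(v)$ implies $(Ag_c)(u)=(Ag_c)(v)$, that is,

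$$\sum_{w\in N(u)}(f(w)-c)_+=\sum_{w\in N(v)}(f(w)-c)_+ .$$

This holds for every $c$, so Lemma 5 gives

$$f(u)=f(v)\quad\Longrightarrow\quad f[N(u)]=f[N(v)]. \tag{3}$$

Now $f$ determines $\ell_0$. If it determines $\ell_t$, then it determines $\ell_{t+1}$ by (3) and (1). So it determines every $\ell_t$. Since 1-WL separates the graphs, (1) forces $f[V(G)]\ne f[V(G')]$. By Lemma 5, some $g_c$ has different sums over $V(G)$ and $V(G')$. Appending the layer $f\mapsto g_c$ and pooling gives the required $\Phi$. ∎

## B Other operators and activations

*Proof of Proposition 3.* Suppose that $S$-refinement does not separate the graphs. Choose $t$ such that $\ell^S_t$ determines $\ell^S_{t+1}$, and let $W$ be the space of signals determined by $\ell^S_t$. The indicators $\mathbf 1_C$ of the color classes span $W$. Each $S\mathbf 1_C$ is determined by $\ell^S_{t+1}$, and so lies in $W$. Thus $SW\subseteq W$, and the rest of Appendix A.1 applies unchanged.

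Conversely, suppose that $S$-refinement separates the graphs. Run Appendix A.2 with $S$ in place of $A$, admitting only strictly positive candidates. Then $f+\varepsilon Sg_c$ is positive for small $\varepsilon$, so ReLU leaves it unchanged. Maximality shows that $f(u)=f(v)$ implies

$$\sum_w S_{uw}(f(w)-c)_+=\sum_w S_{vw}(f(w)-c)_+\qquad\text{for all }c.$$

Comparing the jumps in slope, rows $u$ and $v$ of $S$ have equal sums over every level set of $f$. If $f$ determines $\ell^S_t$, then each color class of $\ell^S_t$ is a union of such level sets, so $f$ determines $\ell^S_{t+1}$. By induction $f$ determines every $\ell_t^S$, and we conclude as before.

Finally, suppose that the degree is an input feature. Then all nodes of a color class $C$ have a common degree $d_C$. For a node $u$ of degree $d_u$,

$$(L\mathbf 1_C)(u)=d_u\mathbf 1_C(u)-|N(u)\cap C|,\qquad (L_{\rm sym}\mathbf 1_C)(u)=\mathbf 1_C(u)-\frac{|N(u)\cap C|}{\sqrt{d_ud_C}}.$$

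For two nodes of the same color, either quantity agrees exactly when their numbers of neighbors in $C$ agree. By induction, both refinements induce the same partition of $V$ as 1-WL in every round. ∎

*Proof of Proposition 4.* We use the following result of Leshno et al. (1993). If $\rho$ is continuous and not a polynomial, then the functions $z\mapsto\rho(\alpha z+\beta)$, with $\alpha,\beta\in\mathbb R$, span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R$. For finite $K$, they therefore span all functions on $K$.

In Appendix A.2, use networks with activation $\rho$ and any number of channels, and read a candidate *before* the last activation. The initial candidate is unchanged. Given a candidate $f$, we can replace its last layer by one that outputs any finite list of channels $\rho(\alpha f+\beta\mathbf 1)$. Taking $K=f(V)$, choose the list so that its span contains both $f$ and $g_c$. Then $f+\varepsilon Ag_c$ is the pre-activation of one further layer of degree at most one.

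The maximality argument now applies as before and yields a signal $g_c$ with different sums over the two graphs. This signal is a linear combination of channels $\rho(\alpha f+\beta\mathbf 1)$, so one of those channels also has different sums. ∎
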